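# Gradient algorithms with predetermined step-sizes for quadratic optimization: the stopping time as a function of the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study gradient algorithms whose step-sizes are fixed in advance, applied in exact arithmetic to a quadratic function on $\mathbb R^d$ with Hessian spectrum in a given interval $[m,M]$. Let $\rho=M/m$. If the number of iterations is also fixed in advance, then order $\sqrt\rho\,\log(1/\varepsilon)$ iterations are needed to reduce the gradient by a factor $\varepsilon$, whatever the dimension. We show that a different law holds when the algorithm stops as soon as the tolerance is met. For $d\ge2$, large $\rho$ and $\varepsilon\le1/(d+1)$, the optimal worst-case stopping time is, up to absolute constant factors,

$$\exp\Big\{\tfrac12\,d^{O(1/d)}(\log\rho)^{1-1/d}\Big\}\log(1/\varepsilon).$$

In each fixed dimension the dependence on $\rho$ is thus weaker than any power of $\rho$ and stronger than any power of $\log\rho$. The lower bound covers random step-sizes. The upper bound is obtained by sliding a pattern built from Singer difference sets across the spectrum, and extends to Hilbert-space operators with $d$ well-conditioned spectral clusters at unknown positions. The rate associated with the arcsine density is shown to be exactly optimal when $d\ge\sqrt\rho$.

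**Keywords** Arcsine density · Chebyshev polynomials · Difference sets · Gradient algorithm · Iteration complexity · Logarithmic potential

## 1 Introduction

Let $A$ be a symmetric $d\times d$ matrix, about which we only know that its eigenvalues $\lambda_1,\dots,\lambda_d$ lie in $[m,M]$, with $0<m<M<\infty$. We wish to minimize

$$f(x)=\tfrac12(Ax,x)-(x,y)$$

by the gradient algorithm

$$x_{k+1}=x_k-\gamma_kg_k,\qquad g_k=Ax_k-y,\qquad k=0,1,2,\dots \tag{1}$$

The gradients satisfy

$$g_n=P_n(A)g_0,\qquad P_n(\lambda)=\prod_{k=0}^{n-1}(1-\gamma_k\lambda). \tag{2}$$

The roots $\beta_k=1/\gamma_k$ are called control variables. We say that the real sequence $\{\gamma_k\}$ is *predetermined* if it does not depend on $A$, $y$ or $x_0$. Throughout the paper $\rho=M/m$ and $L=\log\rho$, and calculations are exact.

When the number $n$ of iterations is prescribed, the best predetermined control variables are the $n$ Chebyshev points of $[m,M]$, see Young [14]. As $n\to\infty$, the resulting reduction of $\|g_k\|^2$ per iteration tends to

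$$R_\infty=\Big(\frac{\sqrt\rho-1}{\sqrt\rho+1}\Big)^2 .$$

Pronzato and Zhigljavsky [12] showed that a single infinite sequence of control variables, with a suitable arcsine distribution, has asymptotic rate as close to $R_\infty$ as desired. Random sequences of this kind are studied further in [2, 8]. Predetermined step-sizes can therefore match the dimension-free bound for the conjugate gradient algorithm.

The conjugate gradient algorithm also takes advantage of a small dimension, or of a clustered spectrum, without being told where the eigenvalues are. Predetermined step-sizes seem unable to do so. Indeed, the maximum of $|P_n|$ on $[m,M]$ is attained by a problem of dimension one. This is the basis of the dimension-independent lower bound of order $\sqrt\rho$ obtained by Arjevani and Shamir [3] for oblivious algorithms.

In that argument, however, the bad problem changes with $n$. An iterative method is normally run until a tolerance is met, and its cost is then

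$$\tau_\varepsilon=\min\{n\ge0:\ \|g_n\|\le\varepsilon\|g_0\|\}.$$

A lower bound on $\tau_\varepsilon$ needs one problem that is bad at every iteration up to a given time. The classical examples of this kind [10] have dimension at least the number of iterations. They give no information as $\varepsilon\to0$ with $d$ fixed, which is the finite-dimensional setting of [12]. We therefore define

$$N_d(\rho,\varepsilon)=\inf_{\{\gamma_k\}}\ \sup_{A,y,x_0}\tau_\varepsilon,\qquad C_d(\rho)=\limsup_{\varepsilon\to0}\frac{N_d(\rho,\varepsilon)}{\log(1/\varepsilon)} .$$

The infimum is over predetermined sequences, and the supremum is over problems in $\mathbb R^d$ with spectrum in $[m,M]$. Chebyshev points give

$$C_d(\rho)\le\frac{2}{\log(1/R_\infty)}\le\frac{\sqrt\rho}{2}. \tag{3}$$

Faster gradient algorithms are known when more information or more control is available. Oymak [11] treats two spectral clusters at known positions. Kelner et al. [9] obtain bounds polylogarithmic in $\rho$ for a fixed number of well-conditioned clusters, and handle unknown positions by a search in which the method is rerun with different guesses. Clément and Steinerberger [6] combine exponentially increasing step-sizes with restarts. A predetermined sequence in (1) can neither detect a wrong guess nor discard it, since every factor remains in the product (2). We know of no earlier improvement of (3), and of no earlier lower bound on $C_d(\rho)$. The recent sharp results for non-quadratic convex functions [7] take the worst case over all dimensions.

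We prove that there are absolute positive constants $c$, $c_0$ and $\rho_0$ such that, for all $d\ge2$, $\rho\ge\rho_0$ and $0<\varepsilon\le1/(d+1)$,

$$c_0\exp\Big\{\tfrac12d^{-c/d}(\log\rho)^{1-1/d}\Big\}\le\frac{N_d(\rho,\varepsilon)}{\log(1/\varepsilon)}\le4\exp\Big\{\tfrac12d^{c/d}(\log\rho)^{1-1/d}\Big\}. \tag{4}$$

The factors $d^{\pm c/d}$ are bounded away from zero and infinity, and tend to one as $d\to\infty$. Hence (4) determines $\log C_d(\rho)$ up to an absolute factor in every dimension $d\ge2$, and the classical $\sqrt\rho=\exp\{\frac12\log\rho\}$ is its limiting case $d=\infty$. In the plane, $C_2(\rho)=\exp\{\Theta(\sqrt{\log\rho})\}$.

This is a result about complexity, and we do not propose the algorithms for numerical use. The constants are large, and the gradients may become very large before and after the stopping time.

The lower bound in (4) is proved in Sect. 2 and the upper bound in Sect. 3. In Sect. 4 we show that the order $\sqrt\rho$ sets in at $d=(\log\rho)^{1+o(1)}$, and that $R_\infty$ cannot be improved at all when $d\ge\sqrt\rho$. Section 5 deals with unknown $m$, $M$ and $d$ for a given tolerance, and Sect. 6 with clustered spectra in a Hilbert space.

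One observation will be used several times. Since $|1-\gamma\lambda|=\lambda|1/\lambda-\gamma|$, replacing each $\gamma_k$ by the nearest point of $[1/M,1/m]$ does not increase $|P_n(\lambda)|$ for any $n$ and any $\lambda\in[m,M]$. We may therefore always suppose that

$$1/M\le\gamma_k\le1/m\quad\text{for all }k. \tag{5}$$

## 2 A lower bound on the stopping time

**Theorem 1** *There exist absolute positive constants $c$, $c_0$, $\rho_0$ with the following property. Let $d\ge2$, $\rho\ge\rho_0$ and $0<\varepsilon\le1/d$. Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, where the $\log\lambda_i$ are independent and uniform on $[\log m,\log M]$, and let $g_0=(1,\dots,1)^\top$. Then, for any real sequence $\{\gamma_k\}$, deterministic or random but independent of $A$,*

$$\tau_\varepsilon\ge c_0\exp\Big\{\tfrac12d^{-c/d}L^{1-1/d}\Big\}\log(1/\varepsilon) \tag{6}$$

*with probability at least $1/2$.*

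The algorithm can stop only when all $d$ eigenvalues lie in the set where $|P_n|$ is small. We bound the size of this set and the total amount by which it can move as $n$ increases. Both bounds come from a weighted average of $\log|P_n|$ that increases with $\lambda$ and with $n$. The bound on the size is a version of Beurling's minimum-modulus estimate [5], and averages of this type are classical in proofs of $\cos\pi\rho$ theorems, see Barry [4].

*Proof* By conditioning, we may suppose that $\{\gamma_k\}$ is deterministic. We also assume (5) and $L\ge1$. Fix an integer $N\ge0$ and put

$$\ell=\log(1/\varepsilon)-\tfrac12\log d\ \ge\ \tfrac12\log(1/\varepsilon)>0 .$$

If $\|g_n\|\le\varepsilon\|g_0\|$, then $|P_n(\lambda_i)|\le e^{-\ell}$ for all $i$.

*A monotone function.* For $a\ge0$ define

$$\psi(a)=(1+a)\log(1+a)+(1-a)\log|1-a|,\qquad \chi(a)=a\psi'(a)=a\log\frac{1+a}{|1-a|},$$

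with $\psi(1)=2\log2$. The function $\psi$ is increasing and locally absolutely continuous, $\psi(0)=0$, and

$$\psi(a)-\chi(a)=\log|1-a^2|. \tag{7}$$

We have $\psi(a)\sim a^2$ as $a\to0$ and $\psi(a)\sim2\log a$ as $a\to\infty$. The function $\chi$ tends to $0$ at zero and to $2$ at infinity, and has a logarithmic singularity at $a=1$. Hence the absolute constants

$$c_1=\int_{-\infty}^{\infty}\big(\chi(e^{u/2})-3\big)_+\,du,\qquad c_2=\sup_{a>0}\frac{\psi(\sqrt e\,a)}{\psi(a)}$$

are finite, where $t_+=\max\{t,0\}$. For $a\ge1$, concavity of the logarithm gives

$$\psi(a)=\int_{a-1}^{a+1}(1+\log t)\,dt\le2+2\log a. \tag{8}$$

Write $\lambda=me^u$ and $a_k(u)=(\gamma_kme^u)^{1/2}$, and set

$$\Psi_n(u)=\ell+\sum_{k<n}\psi(a_k(u)),\qquad h_n(u)=\frac{2\Psi_n'(u)}{\Psi_n(u)}=\frac{\sum_{k<n}\chi(a_k(u))}{\Psi_n(u)} .$$

We disregard the finitely many $u$ such that $a_k(u)=1$ for some $k<N$. The function $\Psi_n(u)$ is at least $\ell$ and is non-decreasing in both $n$ and $u$. By (7), $\Psi_n(u)-2\Psi_n'(u)=\ell+\log|P_n(me^u)|$. Therefore

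$$|P_n(me^u)|\le e^{-\ell}\iff h_n(u)\ge1. \tag{9}$$

Put $\phi_n(u)=\min\{1,(2h_n(u)-1)_+\}$. Then $0\le\phi_n\le h_n$ and $\phi_0=0$, and $\phi_n=1$ wherever $h_n\ge1$.

*Size of the set.* We claim that, for $n\le N$,

$$\int_0^L\phi_n(u)\,du\le K,\qquad\text{where }K=2\log(1+6N/\ell)+c_1. \tag{10}$$

The points of $[0,L]$ at which $\Psi_n\le\ell+6N$ form an interval. The integral of $h_n=2(\log\Psi_n)'$ over this interval is at most $2\log(1+6N/\ell)$. At the remaining points $\Psi_n/2>3n$, so that

$$\phi_n\le\frac{2}{\Psi_n}\Big(\sum_{k<n}\chi(a_k)-\frac{\Psi_n}{2}\Big)_+\le\frac{2}{\ell+6N}\sum_{k<n}\big(\chi(a_k)-3\big)_+ .$$

The integral of the right-hand side is at most $2Nc_1/(\ell+6N)\le c_1$. This proves (10).

*Motion of the set.* We show next that

$$\sum_{n<N}\int_0^L(\phi_{n+1}-\phi_n)_+\,du\le8c_2L\,\big(K+\log(L+2)\big). \tag{11}$$

Since $\Psi_{n+1}\ge\Psi_n$, we have $h_{n+1}\le h_n+\chi(a_n)/\Psi_{n+1}$, and so $(\phi_{n+1}-\phi_n)_+\le2\chi(a_n)/\Psi_{n+1}$. For an integer $j$ with $0\le j<L$,

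$$\int_j^{j+1}\frac{\chi(a_n(u))}{\Psi_{n+1}(u)}\,du\le\frac{2\psi(a_n(j+1))}{\Psi_{n+1}(j)}\le2c_2\frac{\Psi_{n+1}(j)-\Psi_n(j)}{\Psi_{n+1}(j)}\le2c_2\log\frac{\Psi_{n+1}(j)}{\Psi_n(j)} .$$

The sum of the right-hand sides over $n<N$ is $2c_2\log(\Psi_N(j)/\ell)$. By (5), $a_k(j)\le\sqrt\rho$, and (8) gives $\Psi_N(j)\le\ell+N(L+2)$. Thus $\log(\Psi_N(j)/\ell)\le K+\log(L+2)$. There are at most $2L$ values of $j$, and (11) follows.

*Probability of stopping.* Let $u_i=\log(\lambda_i/m)$ and $\Phi_n=\prod_{i=1}^d\phi_n(u_i)$. If $\tau_\varepsilon\le N$, then (9) shows that $\Phi_n=1$ for some $n\le N$. As $\Phi_0=0$, this implies $\sum_{n<N}(\Phi_{n+1}-\Phi_n)_+\ge1$. Changing one factor at a time gives

$$(\Phi_{n+1}-\Phi_n)_+\le\sum_{i=1}^d\big(\phi_{n+1}(u_i)-\phi_n(u_i)\big)_+\prod_{j<i}\phi_{n+1}(u_j)\prod_{j>i}\phi_n(u_j).$$

Take expectations and use the independence of the $u_i$, together with (10) and (11). With $K'=\max\{K,\log(L+2)\}$, we obtain

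$$\Pr\{\tau_\varepsilon\le N\}\le8c_2d\Big(\frac KL\Big)^{d-1}\big(K+\log(L+2)\big)\le16c_2d\,\frac{(K')^d}{L^{d-1}} . \tag{12}$$

Choose $c$ so that $32c_2d\le d^c$ for all $d\ge2$, and put $E=d^{-c/d}L^{1-1/d}$. Since $E\ge e^{-c}\sqrt L$, there is an absolute $\rho_0$ such that $\rho\ge\rho_0$ implies both $E>\log(L+2)$ and $e^{(E-c_1)/2}\ge2$.

Suppose that $\Pr\{\tau_\varepsilon\le N\}\ge1/2$. Then (12) gives $K'\ge E$, and hence $K\ge E$. Thus $1+6N/\ell\ge e^{(E-c_1)/2}$, and

$$N\ge\frac{\ell}{12}\,e^{(E-c_1)/2}\ge\frac{e^{-c_1/2}}{24}\,e^{E/2}\log(1/\varepsilon).$$

With $c_0=e^{-c_1/2}/24$, every integer $N$ smaller than the right-hand side of (6) therefore satisfies $\Pr\{\tau_\varepsilon\le N\}<1/2$. □

*Remark 1* The sequence in Theorem 1 may depend on $m$, $M$, $d$ and $\varepsilon$, and may contain negative step-sizes. The choice of $\|g_n\|$ as the measure of accuracy is not essential, here or below. The vectors $A^{-1}g_n$ and $A^{-1/2}g_n$ also satisfy (2), so $N_d$ is the same for $\|x_n-x^*\|$ and for $(f(x_n)-f(x^*))^{1/2}$, where $x^*$ is the minimizer.

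*Remark 2* In [12], $m$ and $M$ are the extreme eigenvalues themselves. If these are known exactly, the two steps $1/M$ and $1/m$ remove the corresponding components of the gradient. For $d\ge3$ the relevant constant is then $C_{d-2}(\rho)$.

## 3 Control variables generated by a sliding universal set

### 3.1 Main result

**Theorem 2** *There is an absolute constant $c$ with the following property. For every $d\ge2$ and $0<m<M$ there is a predetermined sequence of positive step-sizes, depending only on $m$, $M$ and $d$, such that*

$$\tau_\varepsilon\le4\exp\Big\{\tfrac12d^{c/d}L^{1-1/d}\Big\}\log(1/\varepsilon) \tag{13}$$

*for all $0<\varepsilon\le1/e$, all symmetric $d\times d$ matrices $A$ with spectrum in $[m,M]$, and all $y$ and $x_0$.*

Theorems 1 and 2 give (4), with $c$ the larger of the two constants. Note that one sequence serves for all tolerances.

**Corollary 1** *Let $\rho\to\infty$.*

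(i) *Uniformly in $d\ge2$, $\ \log C_d(\rho)=\Theta\big((\log\rho)^{1-1/d}\big)$.*

(ii) *If also $d\to\infty$, at any speed, then $\log C_d(\rho)\sim\frac12(\log\rho)^{1-1/d}$.*

(iii) *If $d\ge2$ and $d/\log\log\rho\to\alpha\in[0,\infty]$, then*

$$\frac{\log C_d(\rho)}{\log\rho}\to\frac12e^{-1/\alpha},$$

*where the limit is read as $0$ for $\alpha=0$ and as $1/2$ for $\alpha=\infty$.*

*Proof* Take logarithms in (4). The factor $d^{c/d}$ is bounded and tends to one as $d\to\infty$, while $L^{1-1/d}\ge\sqrt L\to\infty$. This gives (i) and (ii). For (iii), write $L^{1-1/d}=L\exp\{-(\log L)/d\}$, and use (i) if $\alpha=0$ and (ii) otherwise. □

To prove Theorem 2 we cut the spectral interval into bands of equal logarithmic length. At each stage, control variables are placed only in a sparse pattern of bands, and the pattern is then shifted by one band towards $m$. The pattern is chosen so that any $d$ bands are covered simultaneously at some stage of every period. Its construction is given in Sect. 3.2 and the algorithm in Sect. 3.3.

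### 3.2 Universal sets with small gaps

A subset $U$ of an abelian group is *$d$-universal* if, for any elements $b_1,\dots,b_d$ of the group, there is a $v$ such that $b_1+v,\dots,b_d+v\in U$.

*Example 1* The set $\{0,1,3\}+7\mathbb Z$ is $2$-universal in $\mathbb Z$, because every residue modulo $7$ is a difference of two of its elements.

Alon, Bukh and Sudakov [1] constructed small universal sets in cyclic groups, both from Singer's difference sets [13] and by random choice. We use these two constructions for the digits of a mixed-radix expansion. This keeps the geometric mean of the gaps bounded as the density tends to zero, which the algorithm requires.

**Lemma 1** *For every integer $d\ge2$ and real $q\ge1$ there is a $d$-universal set $S\subset\mathbb Z$, with a period $p$ and $r$ elements per period, such that*

$$p\le d^{12}q^d,\qquad r\le p/q,\qquad\prod_{i=1}^r\delta_i\le e^{48dr}, \tag{14}$$

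*where $\delta_1,\dots,\delta_r$ are the distances between consecutive elements of $S$ over one period.*

*Proof* We first describe the two kinds of digit sets.

(a) Let $Q\ge2$ be a power of two. The group $\mathbb F_{Q^{d+1}}^*/\mathbb F_Q^*$ is cyclic of order $p'=(Q^{d+1}-1)/(Q-1)$. Take a non-zero $\mathbb F_Q$-linear form $\omega$ on $\mathbb F_{Q^{d+1}}$, and let $U$ consist of the classes of the non-zero elements of its kernel. For any $\xi_1,\dots,\xi_d$, the $d$ linear equations $\omega(\eta\xi_i)=0$ have a solution $\eta\ne0$, since the space has dimension $d+1$. Hence $U$ is $d$-universal. It has $(Q^d-1)/(Q-1)$ elements, and

$$2\le|U|\le p'/Q,\qquad p'\le\frac{Q^d}{1-1/Q}\le Q^{d+1}.$$

(b) Let $1\le\theta<2$ and $p'=\lceil20d^4\theta^d\rceil$, so that $p'\le21d^4\theta^d\le e^{4d}$. Put each element of $\mathbb Z/p'\mathbb Z$ in $U$ independently, with probability $d/((d+1)\theta)$. A set of at most $d$ elements has at least $p'/d^2$ pairwise disjoint translates. Each of them lies in $U$ with probability at least $\theta^{-d}/e$. The probability that $U$ is not $d$-universal is therefore at most

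$$(p')^d\exp\{-20d^2/e\}\le e^{-3d^2}<\frac1{d+1}.$$

By Markov's inequality, $|U|>p'/\theta$ has probability at most $d/(d+1)$. Hence there is a $d$-universal set $U$ with $|U|\le p'/\theta$.

Now write $q=2^a\theta$, with $a\ge0$ an integer and $1\le\theta<2$. Write $a=a_1+\dots+a_J$, where $a_j=j$ for $j<J$ and $1\le a_J\le J$; take $J=0$ if $a=0$. For $j\le J$, let $p_j$ and $U_j$ be given by (a) with $Q=2^{a_j}$. Let $p_{J+1}$ and $U_{J+1}$ be given by (b). We regard $U_j$ as a subset of $\{0,\dots,p_j-1\}$.

Define the $j$-th digit of an integer $t$ as $\lfloor t/(p_1\cdots p_{j-1})\rfloor \bmod p_j$. Let $S$ be the set of integers whose $j$-th digit lies in $U_j$ for all $j\le J+1$. It has period $p=p_1\cdots p_{J+1}$, and $r=\prod_j|U_j|\le p/q$. Since $\prod_{j\ge1}(1-2^{-j})\ge1/4$,

$$p\le8\cdot2^{ad}\cdot21d^4\theta^d\le d^{12}q^d .$$

Given $d$ integers, translate them so that all their first digits lie in $U_1$. Then translate them by a multiple of $p_1$ so that all their second digits lie in $U_2$; this leaves the first digits unchanged. Continuing in this way shows that $S$ is $d$-universal.

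It remains to bound the gaps. For $t\in S$, let $j(t)$ be the first $j\le J$ such that the $j$-th digit of $t$ is not the largest element of $U_j$. Set $j(t)=J+1$ if there is no such $j$. By increasing that digit in the first case, or adding $p$ in the second, we find a larger element of $S$ within distance $p_1\cdots p_{j(t)}$ of $t$. As $\log p_j\le4dj$ for all $j$, the logarithm of the gap following $t$ is at most $4d\,j(t)^2$. The proportion of elements with $j(t)=j$ is at most $\prod_{i<j}|U_i|^{-1}\le2^{1-j}$. Therefore

$$\frac1r\sum_{i=1}^r\log\delta_i\le4d\sum_{j\ge1}j^22^{1-j}=48d.\qquad\square$$

### 3.3 The algorithm and the proof of Theorem 2

Put $\ell=\log(1/\varepsilon)\ge1$.

*Chebyshev blocks.* For an interval $I=[a,\kappa a]$ with $a>0$ and $\kappa>1$, let $s=\lceil\sqrt\kappa\,\rceil$ and

$$\Pi_I(\lambda)=T_s\Big(\frac{\kappa+1-2\lambda/a}{\kappa-1}\Big)\Big/\,T_s\Big(\frac{\kappa+1}{\kappa-1}\Big),$$

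where $T_s$ is the Chebyshev polynomial of degree $s$. The roots of $\Pi_I$ lie in $I$, and $\Pi_I(0)=1$. We call the $s$ iterations with these roots as control variables a *block* for $I$. The denominator equals $\cosh\big(s\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\big)\ge\cosh2>e$. Hence $|\Pi_I|\le1/e$ on $I$, and $|\Pi_I|\le1$ on $[0,\kappa a]$.

If $L<d^{15}$, we simply repeat the block for $[m,M]$. This gives $\tau_\varepsilon\le\lceil\sqrt\rho\,\rceil\lceil\ell\rceil\le4\ell e^{L/2}$. In this case $L<d^{15/d}L^{1-1/d}$, so (13) holds for any $c\ge15$. From now on we assume that $L\ge d^{15}$.

*Bands.* Let $w=d^2$ and $B=\lfloor L/w\rfloor$, and define

$$I_b=[me^{bw},\,me^{bw+w+1}],\qquad b=0,\dots,B.$$

These bands cover $[m,M]$. Their overlap will be used in Sect. 6. Each block has $s=\lceil e^{(w+1)/2}\rceil$ iterations. For $\lambda\in I_b$,

$$\log|\Pi_{I_{b'}}(\lambda)|\le\begin{cases}0&\text{if }b'>b,\\-1&\text{if }b'=b,\\3ws\,(b-b')&\text{if }b'<b.\end{cases} \tag{15}$$

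The last case holds because every root $\beta\in I_{b'}$ satisfies

$$|1-\lambda/\beta|\le\max\{1,\lambda/\beta\}\le e^{(b-b')w+w+1}\le e^{3w(b-b')}.$$

*The sequence of control variables.* Apply Lemma 1 with $q=(L/d^{15})^{1/d}\ge1$, so that $p\le L/(wd)$. Let $t_1<t_2<\cdots$ be the non-negative elements of $S$. Define integer multiplicities by

$$\mu_1=1,\qquad\mu_{i+1}=D\,(t_{i+1}-t_i)^2\mu_i,\qquad\text{where }D=12ws.$$

The algorithm runs through stages $v=0,1,2,\dots$ as follows.

- At stage $v$, for each $i$ such that $0\le t_i-v\le B$, apply $\mu_i$ times the block for the band $I_{t_i-v}$.

The order of the iterations within a stage is arbitrary, and the sequence does not depend on $\varepsilon$. As in [9], the multiplicities grow towards the top of the spectrum, so that short steps compensate for long ones. Because the pattern moves downwards, they also compensate for all the earlier stages, as we now show.

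*Accuracy on the covered bands.* Let $P^{(v)}$ be the polynomial (2) at the end of stage $v$. We claim that

$$\log|P^{(v)}(\lambda)|\le-\mu_i/2\qquad\text{if }\lambda\in I_b\text{ and }b+v=t_i. \tag{16}$$

At any stage $v'\le v$, an index $j\ge i$ can act only on the band numbered $t_j-v'\ge b$. By (15), all these contributions are non-positive. The contribution of the index $i$ at stage $v$ is at most $-\mu_i$.

An index $j<i$ has acted at most once on each band, and only on bands numbered at least $t_j-v=b-(t_i-t_j)$. Its total contribution is therefore at most

$$3ws\,\mu_j\big(1+2+\dots+(t_i-t_j)\big)\le3ws\,\mu_j(t_i-t_j)^2 .$$

A sum of $i-j$ positive integers is at most $i-j$ times their product. Applied to the gaps between $t_j$ and $t_i$, this gives $\mu_j(t_i-t_j)^2\le(i-j)^2D^{-(i-j)}\mu_i$. Since $D\ge8$, we have $\sum_{k\ge1}k^2D^{-k}\le2/D$. Hence

$$\log|P^{(v)}(\lambda)|\le-\mu_i+\frac{6ws}{D}\,\mu_i=-\frac{\mu_i}2,$$

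which is (16).

*Number of iterations.* Choose bands $I_{b_1},\dots,I_{b_d}$ whose union contains the spectrum of $A$. Let $i_0$ be the largest index with $\mu_{i_0}<2\ell$. Since $S$ is $d$-universal and has period $p$, there is a $v\in\{t_{i_0}+1,\dots,t_{i_0}+p\}$ such that $b_1+v,\dots,b_d+v$ all belong to $S$. Each of these integers is some $t_i$ with $i>i_0$. By (16), $|P^{(v)}|\le e^{-\ell}$ on all $d$ bands. The tolerance is therefore met at the end of stage $v$ at the latest.

Let $i_1$ be the largest index with $t_{i_1}\le v+B$. Each index acts in at most $B+1$ stages, so

$$\tau_\varepsilon\le(B+1)s\sum_{i\le i_1}\mu_i\le2(B+1)s\,\mu_{i_1}.$$

By (14), the multiplicities grow over one period by a factor at most $\exp\{(p/q)(\log D+96d)\}$. Since $t_{i_1}-t_{i_0}\le p+B$, the range from $t_{i_0}$ to $t_{i_1}$ is covered by at most $2+B/p$ whole periods. Thus

$$\log\frac{\tau_\varepsilon}{4\ell}\le\log\big((B+1)s\big)+\frac{2p+B}{q}\,(\log D+96d). \tag{17}$$

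Our choice of parameters gives

$$2p+B\le\Big(1+\frac2d\Big)\frac Lw,\qquad\log D\le\frac w2+4d,\qquad\frac Lq=d^{15/d}L^{1-1/d}.$$

Moreover, $L\ge d^{15}\ge2^{15}$ implies $\log((B+1)s)\le\log L+d^2\le\sqrt L/(2d)$. The right-hand side of (17) is therefore at most

$$\frac12L^{1-1/d}\Big[\frac1d+d^{15/d}\Big(1+\frac2d\Big)\Big(1+\frac{200}d\Big)\Big]\le\frac12L^{1-1/d}\,d^{15/d}e^{203/d}.$$

This proves (13) with $c=310$. □

*Remark 3* The algorithm uses inner products only for the stopping test, and it is enough to make this test at the end of each stage. We have not tried to optimize $c$. For a fixed $d$, our bounds leave open the exact coefficient of $(\log\rho)^{1-1/d}$ in $\log C_d(\rho)$.

## 4 Dimensions for which the Chebyshev bound is optimal

### 4.1 The order $\sqrt\rho$

By Corollary 1, $C_d(\rho)=\rho^{1/2-o(1)}$ as soon as $d/\log\log\rho\to\infty$. An unbounded improvement on (3) nevertheless remains possible in much higher dimensions.

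**Theorem 3** *Let $\rho\to\infty$. If $d\ge L\log L$, then $C_d(\rho)=\Theta(\sqrt\rho)$. If $d\le L/(12\log L)$, then $C_d(\rho)=o(\sqrt\rho)$.*

*Proof* For large $L$ and $d\ge L\log L$,

$$d^{-c/d}L^{1-1/d}\ge L\Big(1-\frac{c\log d+\log L}{d}\Big)\ge L-2c-1 .$$

The first assertion now follows from Theorem 1 and (3). The second follows from the inequality

$$C_d(\rho)\le2544\,L^5\rho^{-1/(2d+2)}\sqrt\rho\qquad(L\ge2), \tag{18}$$

which we prove next.

Put $z=\sqrt{\lambda/m}\in[1,\sqrt\rho\,]$ and

$$F(z)=\prod_{1\le j\le\sqrt\rho}\frac{\sin(\pi z/j)}{\pi z/j}=\prod_{1\le j\le\sqrt\rho}\ \prod_{k\ge1}\Big(1-\frac{z^2}{(jk)^2}\Big).$$

In the first product, the factors with $j\le z$ have modulus at most $1/\pi$, and the others have modulus at most $1$. Hence $\log|F(z)|\le-\lfloor z\rfloor\le-z/2$.

Let $F_Z$ be the part of the double product with $jk\le Z$. The number of pairs with $jk\le t$ is at most $t\sum_{j\le\sqrt\rho}1/j\le Lt$. Thus $F_Z$, as a polynomial in $\lambda$, has the form (2) and degree at most $LZ$. The same count gives $\sum_{jk>Z}(jk)^{-2}\le2L/Z$. Since $-\log(1-t)\le4t/3$ on $[0,1/4]$, we obtain $\log|F_Z(z)|\le-z/2+3Lz^2/Z$ for $z\le Z/2$. Also, every factor of $F_Z$ has modulus at most $\rho$. Consequently, for $z\in[1,\sqrt\rho\,]$,

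$$\log|F_Z(z)|\le\begin{cases}-z/4&\text{if }z\le Z/(12L),\\L^2Z&\text{in all cases.}\end{cases} \tag{19}$$

Let $\ell=\log(1/\varepsilon)$ and set

$$\zeta=\rho^{1/(2d+2)},\qquad Z_j=12L\zeta^j,\qquad a=\lceil4\ell\rceil,\qquad b=\lceil52L^3a/\zeta\rceil .$$

First apply all the factors of $F_{Z_{d+1}}^{\,b}$. By (19), the logarithm of the modulus of this polynomial is at most $-bz/4$ on the whole of $[1,\sqrt\rho\,]$. Then apply the factors of $F_{Z_d}^{\,a}$ in increasing order of their roots. Each of the polynomials $G_j=F_{Z_{d+1}}^{\,b}F_{Z_j}^{\,a}$, $j=0,\dots,d$, occurs along the way.

At least one of the $d+1$ intervals $(\zeta^j,\zeta^{j+1})$, $j=0,\dots,d$, contains none of the points $\sqrt{\lambda_i/m}$. For this $j$, (19) gives $\log|G_j(z)|\le-a/4\le-\ell$ when $z\le\zeta^j$. When $z\ge\zeta^{j+1}$, it gives

$$\log|G_j(z)|\le-\tfrac14b\,\zeta^{j+1}+12aL^3\zeta^j\le-aL^3\zeta^j\le-\ell .$$

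The tolerance is therefore met within

$$L(bZ_{d+1}+aZ_d)\le12L^2\sqrt\rho\,\big(1+53L^3a/\zeta\big)$$

iterations. Dividing by $\ell$ and letting $\ell\to\infty$ proves (18). □

### 4.2 Exact optimality of $R_\infty$

**Theorem 4** *Let $d\ge\sqrt\rho$. For every predetermined sequence and every $N$ there is a problem in $\mathbb R^d$, with spectrum in $[m,M]$ and $g_0\ne0$, such that*

$$\min_{0\le n\le N}\frac{\|g_n\|^2}{\|g_0\|^2}\ge R_\infty^N .$$

*Consequently $C_d(\rho)=2/\log(1/R_\infty)$.*

*Proof* Assume (5). Let $\sigma=\frac12\log(1/R_\infty)\ge2/\sqrt\rho$. Let $\xi$ be the increasing affine map of $[1/M,1/m]$ onto $[-1,1]$. Then $\xi(0)=-\cosh\sigma$, so that $|T_d(\xi(0))|=\cosh(d\sigma)\ge\cosh2>3$.

For $0<\theta<\pi$, define distinct points $\lambda_1,\dots,\lambda_d\in[m,M]$ by $\xi(1/\lambda_i)=\cos((\theta+2\pi i)/d)$. Then

$$\prod_{i=1}^d(1-\gamma\lambda_i)=\frac{T_d(\xi(\gamma))-\cos\theta}{T_d(\xi(0))-\cos\theta}, \tag{20}$$

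because both sides are polynomials of degree $d$ in $\gamma$, with the same roots and the same value at zero. For $\gamma\in[1/M,1/m]$, the modulus of (20) is at most one. Hence $\prod_i|P_n(\lambda_i)|$ is non-increasing in $n$.

The logarithmic potential of the arcsine density is

$$\frac1\pi\int_0^\pi\log|t-\cos\theta|\,d\theta=\begin{cases}-\log2&\text{if }|t|\le1,\\\log\big(|t|+\sqrt{t^2-1}\big)-\log2&\text{if }|t|\ge1,\end{cases}$$

see, e.g., [12, Sect. 3.3]. The logarithm of the modulus of (20) therefore has mean $-d\sigma$ over $\theta$, for every $\gamma\in[1/M,1/m]$. Summing over $\gamma_0,\dots,\gamma_{N-1}$, we find a $\theta$ such that $\prod_i|P_N(\lambda_i)|\ge e^{-Nd\sigma}$. By monotonicity, the same lower bound holds for $\prod_i|P_n(\lambda_i)|$ for all $n\le N$.

Take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ and $g_0=(1,\dots,1)^\top$. The inequality between arithmetic and geometric means gives

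$$\frac{\|g_n\|^2}{\|g_0\|^2}=\frac1d\sum_{i=1}^dP_n(\lambda_i)^2\ge e^{-2N\sigma}=R_\infty^N,\qquad n\le N.$$

It follows that $N_d(\rho,\varepsilon)\ge\log(1/\varepsilon)/\sigma$. Together with (3), this gives the value of $C_d(\rho)$. □

*Remark 4* The comparison with the conjugate gradient algorithm in [12] concerns fewer than $d$ iterations. Theorem 4 places no restriction on $N$. For $d\ge\sqrt\rho$, the rate approached by the arcsine algorithms of [12] is thus the best that a predetermined sequence can guarantee, even when it is credited with its best iterate.

## 5 Unknown $m$, $M$ and $d$

The order of the exponent in Theorem 2 can be attained in each fixed dimension with no information other than the tolerance.

**Theorem 5** *For every $0<\varepsilon\le1/e$ there is a predetermined sequence of positive step-sizes, depending only on $\varepsilon$, with the following property. For all $d\ge2$, all $\Lambda\ge1$ and all problems in $\mathbb R^d$ with spectrum in $[e^{-\Lambda},e^\Lambda]$,*

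$$\tau_\varepsilon\le\exp\{c(d)\,\Lambda^{1-1/d}\}\log(1/\varepsilon),$$

*where $c(d)$ depends only on $d$.*

*Proof* Let $\ell=\log(1/\varepsilon)$ and $c'=\sup_{d\ge2}d^{c/d}$, with $c$ as in Theorem 2. The sequence consists of phases $(j,d)$, where $j=2,3,\dots$ and $2\le d\le j$, taken in lexicographic order. Put

$$\Lambda_{j,d}=2^{(j-d)d/(d-1)}\le4^{j-2},\qquad I_{j,d}=[e^{-\Lambda_{j,d}},e^{\Lambda_{j,d}}].$$

Suppose that $n$ iterations precede phase $(j,d)$. In this phase we use the first $\lfloor4(\ell+4^jn)\exp\{c'2^{j-d}\}\rfloor$ terms of the sequence of Theorem 2 for the dimension $d$ and the interval $I_{j,d}$, modified so that (5) holds for this interval.

Consider a problem in $\mathbb R^d$ with spectrum in $I_{j,d}$. Every earlier step-size is at most $\exp\{4^{j-2}\}$, so each earlier iteration has multiplied the norm of the gradient by at most $\exp\{4^j\}$. By Theorem 2, at some time during phase $(j,d)$ the norm is at most $\exp\{-\ell-4^jn\}$ times its value at the start of the phase. The tolerance is then met.

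Phase $(j,d)$ multiplies $n+\ell$ by at most $5\cdot4^j\exp\{c'2^{j-d}\}$. Summing the logarithms of these factors shows that the phases with first index at most $j$ contain at most $\ell\exp\{c''2^j\}$ iterations, with $c''$ an absolute constant.

For given $d$ and $\Lambda$, take the smallest $j\ge d$ such that $2^{j-d}\ge\Lambda^{1-1/d}$. Then $\Lambda_{j,d}\ge\Lambda$ and $2^j\le2^{d+1}\Lambda^{1-1/d}$. The result follows with $c(d)=2^{d+1}c''$. □

## 6 Clustered spectra in a Hilbert space

The proof of Theorem 2 uses the dimension only to bound the number of bands needed to cover the spectrum. It therefore applies in spaces of any dimension.

**Theorem 6** *Let $A$ be a bounded self-adjoint operator on a Hilbert space. Assume that its spectrum lies in $[m,M]$ and is covered by $d\ge2$ intervals $[a_i,ea_i]$, where the $a_i>0$ are unknown. Then the sequence of Theorem 2 satisfies (13) for all $y$, $x_0$ and $0<\varepsilon\le1/e$.*

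*Proof* By the spectral theorem, $\|g_n\|$ is at most $\|g_0\|$ times the maximum of $|P_n|$ on the spectrum. If $L<d^{15}$, the bound in Sect. 3.3 holds on the whole of $[m,M]$.

Suppose that $L\ge d^{15}$. We may assume that every $a_i$ lies in $[m,M]$. Then $[a_i,ea_i]\subset I_{b_i}$, with $b_i=\lfloor\log(a_i/m)/w\rfloor\le B$. The spectrum is thus contained in $d$ bands. Since (16) holds on entire bands, the rest of the proof is unchanged. □

In a space of dimension at least $d$, this class contains the problems of Theorem 1. Under the conditions stated for (4), both bounds therefore hold for it, with $d$ now denoting the number of clusters.

*Remark 5* The construction also applies to non-quadratic multiscale functions of the type considered in [9]. Let $f$ be a sum of $d$ twice continuously differentiable functions defined on the components of an orthogonal decomposition of the space. Suppose that the Hessian of the $i$-th function has its spectrum in $[a_i,ea_i]\cap[m,M]$ at every point. One iteration multiplies the norm of the $i$-th component of the gradient by at most the maximum of $|1-\gamma\lambda|$ over this set.

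Replace the block for $I_b$ by $s=\lceil e^{w+1}\rceil$ iterations with the constant step-size $1/\max I_b$. The bounds (15) then hold for the logarithm of the factor by which a block multiplies that norm, and so (16) and (17) remain valid in the same sense. For fixed $d\ge2$ and large $\rho$, this gives $\tau_\varepsilon\le\exp\{O((\log\rho)^{1-1/d})\}\log(1/\varepsilon)$ for all $0<\varepsilon\le1/e$.
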